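# Nonparametric regression with parametric help at a parametric price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Mammen, Nielsen and Park showed that profiling out a fixed parametric component reduces the leading bias of the univariate local linear estimator. We prove a finite-sample version of this principle for every linear smoother that is symmetric in the observations and whose weights depend only on the covariates. Given any $p$ functions spanning the parametric family, a modified profile estimator has a mean integrated squared error at most $V^2p/\{\sigma_0^2(n+1)\}$ above that obtained with the best parameter value. The i.i.d. data need only satisfy $\mathrm E(Y^2|X)\le V$ and $\mathrm{Var}(Y|X)\ge\sigma_0^2>0$, and the sample is not split. The numerical constant cannot be lowered, and the ordinary profile estimator obeys no such bound.

For local linear smoothing on a cube, with twice continuously differentiable functions and standard conditions on the design, kernel and bandwidths, we also establish the uniform expansion of Lee et al. in every dimension. This proves their multivariate conjecture, with a corrected formula for the limit. Their bandwidth condition $nh^4\to\infty$ is weakened to $\liminf nh^4>0$, which is necessary if all such functions are to be covered.

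**AMS 2000 subject classifications:** 62G08, 62G20.

**Keywords and phrases:** Bias reduction, profiling, linear smoother, oracle inequality, local linear estimation.

## 1. Introduction

Suppose that $m=\mathrm E(Y|X=\cdot)$ is to be estimated from $n$ observations with a linear smoother $\mathcal S$, and that known functions $\mathbf g=(g_1,\dots,g_p)^\top$, called guides, are available. Each $\theta\in\mathbb R^p$ yields an estimator

$$\tilde m_\theta=\theta^\top\mathbf g+\mathcal S(Y-\theta^\top\mathbf g).\tag{1.1}$$

The choice $\theta=0$ gives the direct smoother. Given the design, all these estimators have the same variance, so a good choice of $\theta$ lowers the bias at no cost in variance.

Lee, Mammen, Nielsen and Park [10] treated the local linear smoother $\mathcal S_b$ with one covariate and one guide. They chose $\theta$ by profile least squares with a bandwidth $h$ such that $nh^4\to\infty$. Their main result is that the resulting estimator $\hat m^\circ$ satisfies, uniformly in $x$,

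$$\hat m^\circ-m=\mathcal S_b\varepsilon+(\mathcal S_bm_0-m_0)+o_P(b^2).\tag{1.2}$$

Here $\varepsilon=Y-m(X)$, $m_0=m-\theta_0g$, and $\theta_0$ minimizes $\mathrm E(m''-\theta g'')(X)^2$. Thus $\hat m^\circ$ imitates the best member of (1.1) to first order. The guide is held fixed as $n\to\infty$, and this restriction matters: we show that at a given sample size an analytic guide can make the error of $\hat m^\circ$ arbitrarily large.

We construct a modified profile estimator $\hat m$ for which

$$\mathrm{MISE}(\hat m)\le\inf_{\theta\in\mathbb R^p}\mathrm{MISE}(\tilde m_\theta)+\frac{V^2}{\sigma_0^2}\,\frac p{n+1}\tag{1.3}$$

whenever $\mathrm E(Y^2|X)\le V$ and $\mathrm{Var}(Y|X)\ge\sigma_0^2>0$. The smoother may be any linear smoother that treats the observations symmetrically and whose weights do not involve the responses. The bound holds for all $n$ and $p$, all designs and all measurable guides. It requires no smoothness, no identifiability and no condition on a bandwidth.

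In the smooth local linear setting with fixed guides, $\hat m$ retains the expansion (1.2), with remainder $o_P(b^2+n^{-1/2})$, and the last term of (1.3) improves to $o(n^{-1})$. In that setting we also prove (1.2) for $\hat m^\circ$ with multivariate covariates, as conjectured in [10], and find the exact condition on $h$ under which it holds for all twice continuously differentiable guides.

Earlier methods adjust a parametric fit nonparametrically [8, 7, 4]; see [12] for a recent variant. Profiling with a linear smoother goes back to [15]. Hong, Lee and Park [9] carried the approach of [10] over to additive models, again with a first-order asymptotic gain. Sharp oracle inequalities for families of affine estimators are known for the error at fixed design points [3, 2]. With random design, the usual device is to reserve observations for aggregation or validation [16, 19]. The benchmark is then an estimator computed from a smaller sample. For $p=1$ and a benchmark risk proportional to $n^{-4/5}$, the best split yields a remainder of order $n^{-9/10}$. The benchmark in (1.3) uses all $n$ observations.

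Our construction builds on that of Forster and Warmuth [5] for linear regression, which is the case $\mathcal S=0$. From them, and from [18, 1], we take the ideas of adding the target point with an artificial response, damping the prediction, and using exchangeability. The second-moment form of their bound is due to [13]. With a smoother present, the damping is no longer governed by the diagonal of a projection, so the trace argument of [5] does not control its cost. We show that this cost is paid for by noise that profiling removes from the residuals. This is why (1.3) needs no stability assumption on $\mathcal S$.

Section 2 presents the estimator and the main results. Section 3 shows that the remainder is sharp and that the modification is needed. Section 4 treats growing and nonlinear families. All proofs are in the Appendix.

## 2. Methodology and theory

Write $\mathcal SY(x)=\sum_{j=1}^nw_j(x)Y_j$, and $\mathcal Su(x)=\sum_jw_j(x)u(X_j)$ for a function $u$. Put $\sigma^2(x)=\mathrm{Var}(Y|X=x)$. For an estimator $\bar m$, let

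$$\mathrm{MISE}(\bar m)=\mathrm E\{\bar m(X_0)-m(X_0)\}^2,$$

where $X_0$ is an independent copy of $X$. We start with two assumptions.

**(A1)** The pairs $(X_i,Y_i)$ are i.i.d. copies of $(X,Y)$, where $X$ takes values in an arbitrary measurable space and $\mathrm E(Y^2|X)\le V<\infty$.

**(A2)** The guides are measurable. The weights $w_j(x)$ are measurable functions of $x,X_1,\dots,X_n$, and permuting the design points permutes the weights accordingly.

To estimate $m(x)$, adjoin $X_0=x$ to the design. For $0\le i\le n$, evaluate the smoother at $X_i$ using the other $n$ points, and let $W_{ij}$ be the weight given to $X_j$. Set $W_{ii}=0$ and $R=I-W$. Let $G$ be the matrix with rows $\mathbf g(X_i)^\top$, $0\le i\le n$, and let $\Pi$ be the orthogonal projection onto the column space of $RG$. With $y^0=(0,Y_1,\dots,Y_n)^\top$, define

$$\hat\theta(x)\in\arg\min_\theta\|R(y^0-G\theta)\|^2,\qquad t(x)=1-(\Pi R)_{00}.$$

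Our estimator is

$$\hat m(x)=\lambda(t(x))\,\tilde m_{\hat\theta(x)}(x),\qquad\lambda(t)=\begin{cases}t,&|t|\le1,\\1/t,&|t|>1.\end{cases}\tag{2.1}$$

Coordinate $0$ of $R(y^0-G\theta)$ equals $-\tilde m_\theta(x)$. Hence $\hat m$ does not depend on which minimizer is chosen. It involves no tuning beyond that of $\mathcal S$.

Below, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the Frobenius and operator norms. Inside expectations, $R$ and $\Pi$ are evaluated at the random point $X_0$.

**Proposition 1.** *Assume (A1) and (A2), and let $n,p\ge1$.*

*(i) If $\sigma^2(X)\ge\sigma_0^2>0$ almost surely, then (1.3) holds.*

*(ii) Without a lower bound on the variance,*

$$\mathrm{MISE}(\hat m)\le\inf_\theta\mathrm{MISE}(\tilde m_\theta)+\frac{2V\sqrt p}{n+1}\,\mathrm E\|\Pi R\|_F,$$

*and the last term is at most $2Vp\,\mathrm E\|R\|_{\rm op}/(n+1)$.*

Taking $\theta=0$ in (i) shows that even the worst choice of guides adds at most $V^2p/\{\sigma_0^2(n+1)\}$ to the risk of the direct smoother.

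**Remark 1.** Assumption (A2) covers local polynomial, nearest neighbour, spline and kernel ridge smoothers. It also covers linear smooth backfitting estimators for additive models [11]. Ties and singular cases must be handled symmetrically. Tuning parameters may depend on the covariates, but not on the responses, so a cross-validated bandwidth is not covered.

We next specialize to local linear smoothing in $\mathbb R^d$. Fix $c_1,\dots,c_d>0$ and put $B=b\,\mathrm{diag}(c_1,\dots,c_d)$. Let

$$K_b(u)=\prod_{l=1}^d\frac1{c_lb}K\Big(\frac{u_l}{c_lb}\Big),\qquad z_j(x)=\begin{pmatrix}1\\B^{-1}(X_j-x)\end{pmatrix},$$

and $\hat M(x)=n^{-1}\sum_jK_b(X_j-x)z_j(x)z_j(x)^\top$. The smoother $\mathcal S_b$ has the weights

$$w_j(x)=n^{-1}K_b(X_j-x)\,(1,0,\dots,0)\hat M(x)^{-1}z_j(x).$$

We set all weights to zero when the smallest eigenvalue of $\hat M(x)$ is below $1/n$. Without some such convention the MISE can be infinite [14]. Under (A3) and (A4) below, with probability tending to one the convention is not invoked at any $x$.

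Write $\mu_2=\int v^2K(v)\,dv$ and $Lu=\sum_lc_l^2\,\partial^2u/\partial x_l^2$.

**(A3)** $X$ takes values in $[0,1]^d$ and has a continuous, strictly positive density $f$ there. The kernel $K$ is a symmetric, bounded, Riemann integrable probability density that vanishes outside $[-1,1]$.

**(A4)** $b\to0$ and $nb^d/\log n\to\infty$.

**(A5)** The functions $m,g_1,\dots,g_p$ do not depend on $n$ and are twice continuously differentiable on $[0,1]^d$. The matrix $\Gamma=\mathrm E\{L\mathbf g(X)L\mathbf g(X)^\top\}$ is invertible.

The symmetry and regularity of $K$ and the logarithm in (A4) are not among the stated assumptions of [10]. Symmetry is used there in identifying the interior bias constant. Some logarithmic condition is needed for uniform statements, since empty windows occur when $nb^d=o(\log n)$.

The leading average squared bias of $\tilde m_\theta$ is proportional to $\mathrm E(Lm-\theta^\top L\mathbf g)(X)^2$. Its minimizer and the corresponding remainder function are

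$$\theta_0=\Gamma^{-1}\mathrm E\{L\mathbf g(X)\,Lm(X)\},\qquad m_0=m-\theta_0^\top\mathbf g.\tag{2.2}$$

The ordinary profile estimator $\hat\theta_h^\circ$ minimizes $\sum_{i=1}^n\{Y_i-\tilde m_\theta(X_i)\}^2$, where $\tilde m_\theta$ is computed with $\mathcal S_h$. The estimator of [10] is $\hat m^\circ=\tilde m_{\hat\theta_h^\circ}$, computed with $\mathcal S_b$.

**Proposition 2.** *Assume (A3), and (A4) for both $b$ and $h$.*

*(i) Under (A1) and (A5),*

$$\hat\theta_h^\circ-\theta_0=o_P(1+n^{-1/2}h^{-2}).$$

*In particular, if $\liminf nh^4>0$, then $\hat\theta_h^\circ\to\theta_0$ in probability and (1.2) holds uniformly on $[0,1]^d$.*

*(ii) Suppose that $\liminf nh^4=0$, that $m=0$, and that the errors are standard normal and independent of $X$. Then there is a single guide satisfying (A5) for which $|\hat\theta_h^\circ|\to\infty$ in probability along a subsequence, and (1.2) fails.*

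**Remark 2.** Section 4 of [10] conjectures that, for multivariate covariates, profiling estimates the parameter that minimizes the leading average squared bias. Part (i) proves this for fixed bandwidth ratios. The formula displayed there for the minimizer omits the mixed terms $\mathrm E(\partial_l^2m\,\partial_{l'}^2g)$ and $\mathrm E(\partial_l^2g\,\partial_{l'}^2g)$, $l\ne l'$, and should be replaced by (2.2). For example, take $d=2$, $c_1=c_2$, $g(x)=x_1^2$ and $m(x)=x_2^2$. That formula gives $0$, whereas $\theta_0=1$.

The estimator (2.1) has the same first-order behaviour. It uses one bandwidth and needs no condition on $nb^4$.

**Proposition 3.** *Assume (A1) and (A3)–(A5), and let $\mathcal S=\mathcal S_b$. Then, uniformly on $[0,1]^d$,*

$$\hat m-m=\mathcal S_b\varepsilon+(\mathcal S_bm_0-m_0)+o_P(b^2+n^{-1/2}).$$

*Moreover, $\mathrm{MISE}(\hat m)\le\inf_\theta\mathrm{MISE}(\tilde m_\theta)+o(n^{-1})$.*

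Let $\mathrm{IV}_n=\mathrm E\{\mathcal S_b\varepsilon(X_0)\}^2$ denote the variance term shared by the estimators (1.1).

**Corollary 1.** *Under the assumptions of Proposition 3,*

$$\mathrm{MISE}(\hat m)\le\mathrm{MISE}(\mathcal S_bY)-\tfrac14\mu_2^2b^4\,\theta_0^\top\Gamma\theta_0+o(b^4+n^{-1}).$$

## 3. Sharpness results

Throughout this section $X$ is uniform on $[0,1]$, and the errors are standard normal and independent of $X$.

We first show that no estimator achieves a smaller remainder in (1.3) in general, even when the smoother's own variance is much larger than $p/n$. Let $\mathcal S$ be the regressogram with $k$ equal bins, set to zero on empty bins. Divide each bin into $\lfloor(k+p)/k\rfloor$ or $\lceil(k+p)/k\rceil$ equal cells, so that there are $k+p$ cells in all. As guides take the indicators of the cells, omitting one cell from each bin. Define

$$\Delta_n=\inf_{\bar m}\ \sup_{|m|\le\delta}\Big\{\mathrm{MISE}(\bar m)-\inf_\theta\mathrm{MISE}(\tilde m_\theta)\Big\},$$

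where the first infimum is over all estimators.

**Proposition 4.** *For all $n,k,p\ge1$ and $0<\delta\le1$,*

$$\frac pn-\frac{23(k+p)^2}{\delta^2n^2}\le\Delta_n\le(1+\delta^2)^2\frac p{n+1}.$$

If $(k+p)^2=o(np)$ and $\delta\to0$ slowly enough, both bounds are asymptotic to $p/n$. This includes fixed $p$ with $k=o(\sqrt n)$. So the remainder in (1.3) cannot be multiplied by any constant less than one.

The second example shows that ordinary profiling admits no bound that is uniform over the guides.

**Proposition 5.** *Let $m=0$, $g(x)=e^{-\alpha x}$ with $\alpha>0$, and $h=b$. Assume (A3) and (A4). For every sufficiently large $n$,*

$$\lim_{\alpha\to\infty}\mathrm{MISE}(\hat m^\circ)=\infty,\qquad\text{whereas}\qquad\sup_{\alpha>0}\mathrm{MISE}(\hat m)\le\mathrm{MISE}(\mathcal S_bY)+\frac1{n+1}.$$

Each of these guides satisfies (A5). The failure is not caused by rare samples: the proof shows that the integrated squared error of $\hat m^\circ$ diverges on an event whose probability tends to one with $n$.

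## 4. Extensions

Because Proposition 1 is uniform over the guides, the parametric family may grow with $n$. This permits removing the whole leading bias, and approximating a nonlinear family by a linear one. For a function $g$, write $\tilde m_g=g+\mathcal S_b(Y-g)$.

**Corollary 2.** *Assume (A1), (A3) and (A4), and let $\mathcal S=\mathcal S_b$.*

*(i) Let $m$ be twice continuously differentiable. Take as guides the $p_n$ monomials of total degree at most $q_n$, where $q_n\to\infty$. Then*

$$\mathrm{MISE}(\hat m)\le\mathrm{IV}_n+o(b^4)+O(p_n/n).$$

*(ii) Let $g(\vartheta,x)$, $\vartheta\in[-1,1]$, be real and jointly measurable. Suppose that each $g(\cdot,x)$ extends holomorphically to a fixed complex neighbourhood of $[-1,1]$, with a bound independent of $x$. Then there are $O(\log n)$ guides, determined by $g$ and $n$, for which*

$$\mathrm{MISE}(\hat m)\le\inf_\vartheta\mathrm{MISE}(\tilde m_{g(\vartheta,\cdot)})+O(n^{-1}\log n).$$

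For $b\asymp n^{-1/(4+d)}$ and $p_n=o(b^{-d})$, part (i) leaves only the variance term to first order. Part (ii) complements Propositions 3 and 4 of [10]. It asks for more regularity in $\vartheta$, but needs neither smoothness in $x$ nor a unique best parameter.

The artificial response in (2.1) need not be zero. Let $a$ be any estimator of $m$. Replace the first entry of $y^0$ by $a(x)$, and put $\hat m=(1-\lambda)a+\lambda\tilde m_{\hat\theta}$. The proof of Proposition 1 goes through with $Y_0-a(X_0)$ in place of $Y_0$ on the right-hand sides of (A.1) and (A.2). The constant $V$ may then be replaced by any upper bound on $\mathrm E[\{Y_0-a(X_0)\}^2|X_0,\dots,X_n]$.

## Appendix

### A.1. Proof of Proposition 1

Let $(X_0,Y_0)$ be an independent copy of $(X,Y)$. Put $y=(Y_0,\dots,Y_n)^\top$ and $r=(I-\Pi)Ry$, and let $e_0,\dots,e_n$ be the coordinate vectors.

Since $R_{00}=1$, we have $t=\{(I-\Pi)R\}_{00}$. Since $y^0=y-Y_0e_0$,

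$$-\tilde m_{\hat\theta(X_0)}(X_0)=\{(I-\Pi)Ry^0\}_0=r_0-tY_0.$$

Therefore

$$Y_0-\hat m(X_0)=\lambda(t)r_0+\{1-t\lambda(t)\}Y_0.\tag{A.1}$$

If $|t|>1$, this equals $r_0/t$. If $|t|\le1$, it equals $tr_0+(1-t^2)Y_0$, whose square is at most $r_0^2+(1-t^2)Y_0^2$ by the Cauchy–Schwarz inequality. Also $1-t^2\le2(1-t)$, and

$$|1-t|=|\langle\Pi e_0,\Pi Re_0\rangle|\le\Pi_{00}^{1/2}\|\Pi Re_0\|.$$

In both cases, then,

$$\{Y_0-\hat m(X_0)\}^2\le r_0^2+2Y_0^2\,\Pi_{00}^{1/2}\|\Pi Re_0\|.\tag{A.2}$$

Fix $\theta$. Because $(I-\Pi)RG=0$,

$$\|R(y-G\theta)\|^2=\|r\|^2+\|\Pi R(y-G\theta)\|^2.$$

Given $X_0,\dots,X_n$, the matrices $R$, $G$ and $\Pi$ are fixed and the errors are independent and centred. The last term thus has conditional expectation at least $\sum_i\sigma^2(X_i)\|\Pi Re_i\|^2$.

By (A2), permuting the $n+1$ observations permutes the rows and columns of $R$ and $\Pi$ in the same way. Hence, in each of these sums over $i$, all summands have the same distribution. Taking expectations and dividing by $n+1$ gives

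$$\mathrm Er_0^2+\mathrm E\{\sigma^2(X_0)\|\Pi Re_0\|^2\}\le\mathrm E\{Y_0-\tilde m_\theta(X_0)\}^2.\tag{A.3}$$

All terms are nonnegative, so no integrability condition is needed. Exchangeability also gives

$$\mathrm E\,\Pi_{00}=\frac{\mathrm E\,\mathrm{tr}\,\Pi}{n+1}\le\frac p{n+1}.$$

For (i), take the expectation of (A.2), use $\mathrm E(Y_0^2|X_0,\dots,X_n)\le V$, and apply

$$2V\Pi_{00}^{1/2}\|\Pi Re_0\|\le\sigma_0^2\|\Pi Re_0\|^2+V^2\Pi_{00}/\sigma_0^2.$$

By (A.3),

$$\mathrm E\{Y_0-\hat m(X_0)\}^2\le\mathrm E\{Y_0-\tilde m_\theta(X_0)\}^2+\frac{V^2p}{\sigma_0^2(n+1)}.$$

Subtracting $\mathrm E\sigma^2(X)$ from both sides proves (i).

For (ii), use instead

$$\mathrm E\big(\Pi_{00}^{1/2}\|\Pi Re_0\|\big)=\frac1{n+1}\mathrm E\sum_i\Pi_{ii}^{1/2}\|\Pi Re_i\|\le\frac{\sqrt p}{n+1}\mathrm E\|\Pi R\|_F,$$

together with $\|\Pi R\|_F\le\sqrt p\,\|R\|_{\rm op}$. □

### A.2. Two lemmas on local linear weights

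Assume (A3) and (A4). The letters $c$ and $C$ denote positive constants that do not depend on $n$. Put

$$J(u)=(nb^d)^{-1}\mathbf 1\{|u_l|\le c_lb\text{ for all }l\},\qquad I_s=\prod_l[sc_lb,\,1-sc_lb].$$

Call a design *admissible* if it arises from $X_1,\dots,X_n$ by replacing at most one point with an arbitrary point of the cube.

**Lemma 1.** *There are events $\mathcal E_n$, determined by $X_1,\dots,X_n$, such that $\mathrm P(\mathcal E_n^c)=O(n^{-s})$ for every $s$. For large $n$ the following statements hold on $\mathcal E_n$, uniformly in $x$ and over admissible designs, with nonrandom error bounds.*

*(a) The eigenvalues of $\hat M(x)$ lie in $[c,C]$. Moreover, $|w_j(x)|\le CJ(X_j-x)$ and $\sum_jJ(X_j-x)\le C$. At most $Cnb$ design points lie outside $I_2$.*

*(b) For $x\in I_1$,*

$$\hat M(x)=f(x)\,\mathrm{diag}(1,\mu_2,\dots,\mu_2)+o(1),\qquad w_j(x)=n^{-1}K_b(X_j-x)\{f(x)^{-1}+o(1)\}.$$

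*(c) For $u\in C^2$, $|\mathcal S_bu-u|\le Cb^2\|u\|_{C^2}$ on the cube. For each fixed such $u$, $\mathcal S_bu-u=\frac12\mu_2b^2Lu+o(b^2)$ on $I_1$.*

*Proof.* Let $\eta_n=\{\log n/(nb^d)\}^{1/4}$. Consider the $O(n^{4d})$ boxes that meet the cube, have vertices in $n^{-2}\mathbb Z^d$, and have sides at most $3c_lb$. By Bernstein's inequality, the empirical and true probabilities of any one of them differ by more than $\eta_nb^d$ with probability at most $2\exp(-c\eta_n^2nb^d)$. Let $\mathcal E_n$ be the event that this happens for none of them. Since $\eta_n^2nb^d/\log n\to\infty$, the probability bound follows.

Any box with sides at most $2c_lb$ can be approximated from inside and outside by grid boxes. Replacing one design point changes an empirical probability by at most $1/n$. Thus, on $\mathcal E_n$, empirical and true probabilities differ by $o(b^d)$, uniformly over such boxes and over admissible designs.

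Let $\psi$ be bounded, Riemann integrable and zero outside $[-1,1]^d$. Enclosing $\psi$ between step functions gives

$$\frac1{n\det B}\sum_j\psi\{B^{-1}(X_j-x)\}=\int\psi(v)f(x+Bv)\,dv+o(1),$$

where $f=0$ outside the cube. Apply this to the indicator of $[-1,1]^d$ and to the entries of $\hat M$.

For large $n$, the set $\{v\in[-1,1]^d:x+Bv\in[0,1]^d\}$ contains one of the $2^d$ orthants of $[-1,1]^d$. The moment matrix of the product kernel over each orthant is positive definite, because a nonzero affine function vanishes only on a null set. This gives the eigenvalue bounds, and hence the bound on the weights. The complement of $I_2$ is covered by $O(b^{1-d})$ windows, each containing $O(nb^d)$ points. This proves (a). The symmetry of $K$ and the continuity of $f$ give (b).

The weights reproduce affine functions. With $v_j=B^{-1}(X_j-x)$, part (b) gives

$$\sum_jw_j(x)v_jv_j^\top=\mu_2I+o(1),\qquad x\in I_1.\tag{A.4}$$

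Taylor's formula now yields (c). □

For every design, $|w_j(x)|\le Cb^{-d}\le Cn$ by the eigenvalue convention. So $\mathcal E_n^c$ contributes $O(n^{-s})$, for every $s$, to the expectations considered below.

Let $R^\circ$ be the $n\times n$ matrix with entries $\mathbf 1\{i=j\}-w_j(X_i)$. Write $R(x)$ for the matrix $R$ of Section 2. For a function $u$, let $\vec u$ be its vector of values at the corresponding $n$ or $n+1$ points.

**Lemma 2.** *Let $R$ be $R^\circ$ or $R(x)$, and let $u\in C^2$. For large $n$, on $\mathcal E_n$ and uniformly in $x$:*

*(a) the absolute row and column sums of $R$, and $\|R\|_{\rm op}$, are at most $C$, and $\|R\vec u\|_\infty\le Cb^2\|u\|_{C^2}$;*

*(b) $\|R\vec u+\frac12\mu_2b^2\overrightarrow{Lu}\|^2=o(nb^4)$;*

*(c) $\|R^\top R\vec u\|^2=o(nb^4)$.*

*Proof.* Each row of $R$ is computed from an admissible design. Lemma 1 therefore gives (a) and (b). Here we use Schur's bound: the squared operator norm is at most the product of the largest absolute row sum and the largest absolute column sum.

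By (a) and (b), part (c) reduces to showing that $\|R^\top\vec\phi\|^2=o(n)$ for the continuous function $\phi=Lu$. Write $R=I-W$. If $X_j\in I_2$ and $W_{ij}\ne0$, then $X_i\in I_1$. Lemma 1(b) and uniform continuity give

$$\sum_iW_{ij}\phi(X_i)=\frac{\phi(X_j)}{f(X_j)}\,\frac1n\sum_iK_b(X_i-X_j)+o(1)=\phi(X_j)+o(1).$$

The remaining $O(nb)$ coordinates of $R^\top\vec\phi$ are bounded. □

In particular,

$$\mathrm E\|R(X_0)\|_{\rm op}=O(1),\qquad\mathrm E\Big\{\sum_j|w_j(X_0)|\Big\}^2=O(1).\tag{A.5}$$

Now assume (A5) as well, and put $D=RG$ and $U=R^\top D$. For $R^\circ$, the matrix $G$ has the rows $i=1,\dots,n$ only. By Lemma 2, the law of large numbers and the identity $\mathrm E\{L\mathbf g(X)Lm_0(X)\}=0$,

$$\frac{D^\top D}{nb^4}=\frac{\mu_2^2}4\Gamma+o_P(1),\qquad\frac{D^\top R\vec m_0}{nb^4}=o_P(1),\qquad\frac{\|U\|_F^2}{nb^4}=o_P(1).\tag{A.6}$$

This holds for $R^\circ$, and for $R(x)$ uniformly in $x$.

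### A.3. Proof of Proposition 2

*Part (i).* Take $R=R^\circ$ with bandwidth $h$. With probability tending to one,

$$\hat\theta_h^\circ-\theta_0=(D^\top D)^{-1}(D^\top R\vec m_0+U^\top\varepsilon).$$

Given the design, $\|U^\top\varepsilon\|^2$ has expectation at most $V\|U\|_F^2$. So $U^\top\varepsilon=o_P(\sqrt n\,h^2)$, and (A.6) gives the stated rate. For every $\theta$,

$$\tilde m_\theta-m=\mathcal S_b\varepsilon+(\mathcal S_bm_0-m_0)+(\theta-\theta_0)^\top(\mathbf g-\mathcal S_b\mathbf g).\tag{A.7}$$

Since $\sup_x\|\mathbf g-\mathcal S_b\mathbf g\|=O_P(b^2)$, the expansion follows.

*Part (ii).* Again take $R=R^\circ$ with bandwidth $h=h_n$. Let $\phi_n(x)=\cos\{\omega x_1/(c_1h)\}$, where $0<\omega\le1$. Taylor's formula and (A.4) show that, on $\mathcal E_n$ and for $X_i\in I_1$,

$$\big|(R\vec\phi_n)_i-\tfrac12\mu_2\omega^2\phi_n(X_i)\big|\le C\omega^3+o(1),$$

with $C$ independent of $\omega$. By the Riemann–Lebesgue lemma and Chebyshev's inequality, $n^{-1}\sum_{i:X_i\in I_1}\phi_n(X_i)^2\to1/2$ in probability. For a sufficiently small fixed $\omega$, we thus have $\|R\vec\phi_n\|\ge c\sqrt n$ with probability tending to one.

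The functions $u_n=h_n^2\phi_n$ are bounded in $C^2$. Since $\|R^\top R\vec\phi_n\|\ge\|R\vec\phi_n\|^2/\|\vec\phi_n\|$, there is $\kappa>0$ such that

$$\|R^\top R\vec u_n\|\ge\kappa\sqrt n\,h^2$$

with probability tending to one. By Lemma 2(a), there is also $C_0$ such that $\|R^\top R\vec u_l\|\le C_0\sqrt n\,h^2$ on $\mathcal E_n$ for all $l$.

Choose $\gamma\in(0,1)$ with $C_0\gamma/(1-\gamma)\le\kappa/4$. Then choose $n_1<n_2<\cdots$ successively so that, for $n=n_k$,

$$\sqrt n\,h_n^2\le\gamma^k/k\qquad\text{and}\qquad\Big\|R^\top R\sum_{l<k}\gamma^l\vec u_{n_l}\Big\|\le\frac\kappa4\gamma^k\sqrt n\,h_n^2\quad\text{on }\mathcal E_n.$$

This is possible because $\liminf nh^4=0$ and by Lemma 2(c).

The function $g=\sum_k\gamma^ku_{n_k}$ belongs to $C^2$. For $n=n_k$, with probability tending to one,

$$\|R^\top R\vec g\|\ge\tfrac12\kappa\gamma^k\sqrt n\,h^2,\qquad\|R\vec g\|^2\le Cnh^4.$$

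In particular $g$ is not affine. As it depends only on $x_1$, we have $Lg\not\equiv0$, so (A5) holds, with $\theta_0=0$.

Given the design, $\hat\theta_h^\circ$ is centred normal with standard deviation $\|R^\top R\vec g\|/\|R\vec g\|^2\ge ck$. Hence $|\hat\theta_h^\circ|\to\infty$ in probability along $(n_k)$. By Lemma 1(c), $\sup_x|g-\mathcal S_bg|\ge cb^2$ with probability tending to one. The last term of (A.7) is therefore not $o_P(b^2)$. □

### A.4. Proof of Proposition 3

Let $D_i(x)$ and $U_i(x)$, $0\le i\le n$, be the rows of $D$ and $U$, written as column vectors. By Lemma 2(a), they are all $O(b^2)$ on $\mathcal E_n$. We first show that

$$\sup_x\Big\|\sum_{j=1}^nU_j(x)\varepsilon_j\Big\|=o_P(\sqrt n\,b^2).\tag{A.8}$$

Fix a nonrandom point $x'$, and put $k_i=J(X_i-x)+J(X_i-x')$ for $1\le i\le n$. On $\mathcal E_n$,

$$\sum_ik_i^2\le C/(nb^d).$$

Moving $X_0$ from $x'$ to $x$ changes the local moment matrix in row $i\ge1$, and hence its inverse, by at most $Ck_i$. Thus, for $i,j\ge1$,

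$$|W_{ij}(x)-W_{ij}(x')|\le Ck_iJ(X_j-X_i).$$

At both $x$ and $x'$ we also have $|W_{i0}|\le Ck_i$ and $|W_{0j}|\le Ck_j$.

Because affine functions are reproduced,

$$D_i=-\sum_{j\ne i}W_{ij}\{\mathbf g(X_j)-\mathbf g(X_i)-\nabla\mathbf g(X_i)(X_j-X_i)\}.$$

The expression in braces is $O(b^2)$ inside the window around $X_i$. Hence $\|D_i(x)-D_i(x')\|\le Cb^2k_i$ for $i\ge1$. From $U_j=D_j-W_{0j}D_0-\sum_{i\ge1}W_{ij}D_i$ we obtain

$$\|U_j(x)-U_j(x')\|\le Cb^2\Big\{k_j+\sum_{i\ge1}J(X_j-X_i)k_i\Big\},\qquad j\ge1.$$

Schur's bound then gives

$$\sum_{j\ge1}\|U_j(x)-U_j(x')\|^2\le Cb^4/(nb^d).$$

At $x'$, the sum in (A.8) is $o_P(\sqrt n\,b^2)$, by its conditional variance and (A.6). By the Cauchy–Schwarz inequality and $\sum_j\varepsilon_j^2=O_P(n)$, its value at any $x$ differs from this by $O_P(b^{2-d/2})$, uniformly. Since $b^{-d/2}=o(\sqrt n)$, (A.8) follows.

With probability tending to one, for all $x$,

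$$\hat\theta(x)-\theta_0=(D^\top D)^{-1}\Big\{D^\top R\vec m_0+\sum_{j\ge1}U_j(x)\varepsilon_j-U_0(x)m(x)\Big\}.$$

By (A.6) and (A.8), this is $o_P(1+n^{-1/2}b^{-2})$ uniformly. By (A.7), $\tilde m_{\hat\theta(x)}(x)$ has the asserted expansion.

It remains to account for the damping. Uniformly in $x$,

$$1-t(x)=D_0^\top(D^\top D)^{-1}U_0=O_P(n^{-1}),$$

so $\lambda(t(x))-1=O_P(n^{-1})$. The Cauchy–Schwarz inequality gives $\sup_x|\mathcal S_bY(x)|=O_P(b^{-d/2})$, and so $\tilde m_{\hat\theta(x)}(x)=O_P(b^{-d/2})$ uniformly. The damping thus changes the estimator by $O_P(n^{-1}b^{-d/2})=o_P(n^{-1/2})$. This proves the expansion.

Finally, (A.6) gives

$$\|\Pi R\|_F^2=\mathrm{tr}\{(D^\top D)^{-1}U^\top U\}=o_P(1).$$

This quantity is bounded on $\mathcal E_n$, and it is at most polynomial in $n$ elsewhere. Hence $\mathrm E\|\Pi R\|_F\to0$, and Proposition 1(ii) proves the second assertion. □

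### A.5. Proof of Proposition 4

The upper bound is Proposition 1(i) with $V=1+\delta^2$ and $\sigma_0=1$.

For the lower bound, let $m$ take a constant value $a_l\in[-\delta,\delta]$ on cell $l$. The length $q_l$ of this cell is at least $1/\{2(k+p)\}$. Give the $a_l$ independent priors with density $\delta^{-1}\cos^2\{\pi a/(2\delta)\}$, whose Fisher information is $\pi^2/\delta^2$. The sample has Fisher information $nq_l$ about $a_l$.

The van Trees inequality [6] bounds the quadratic Bayes risk from below by the reciprocal of the sum of these two informations. Apply it to the average of $\bar m$ over cell $l$, with the other coordinates fixed. By Jensen's inequality, the prior mean of $\mathrm{MISE}(\bar m)$ is at least

$$\sum_l\frac{q_l}{nq_l+\pi^2/\delta^2}\ge\sum_l\Big(\frac1n-\frac{\pi^2}{\delta^2n^2q_l}\Big)\ge\frac{k+p}n-\frac{2\pi^2(k+p)^2}{\delta^2n^2}.$$

For each such $m$, some $\theta$ makes $m-\theta^\top\mathbf g$ constant on every bin and bounded by $\delta$. Let $N\sim\mathrm{Bin}(n,1/k)$ be the number of observations in the bin containing $X_0$. The conditional mean squared error of $\tilde m_\theta(X_0)$ is $1/N$ if $N\ge1$, and at most $1$ if $N=0$. In both cases it is at most

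$$\frac1{N+1}+\frac3{(N+1)(N+2)}.$$

The expectation of this expression is at most $k/n+3k^2/n^2$. Subtracting, and using $2\pi^2+3<23$, proves the lower bound. □

### A.6. Proof of Proposition 5

The bound for $\hat m$ is Proposition 1(i) with $V=\sigma_0^2=1$ and $\theta=0$.

Fix a large $n$ and a sample in $\mathcal E_n$. Almost surely the design points are distinct and the smallest one, $X_j$, is positive. Put $R=R^\circ$. Since $R_{jj}\ge1-C/(nb)>0$, we have $Re_j\ne0$.

As $\alpha\to\infty$, $\vec g/g(X_j)\to e_j$. Therefore

$$\hat\theta_b^\circ\,g(X_j)\to\xi:=\frac{\langle Re_j,R(Y_1,\dots,Y_n)^\top\rangle}{\|Re_j\|^2}.$$

Given the design, $\xi$ is a nondegenerate normal variable, so $\xi\ne0$ almost surely. The values $\hat\theta_b^\circ g(X_i)$ stay bounded as $\alpha\to\infty$. Hence $\mathcal S_b(Y-\hat\theta_b^\circ g)$ stays uniformly bounded. On the other hand,

$$\int_0^{X_j}\{\hat\theta_b^\circ g(x)\}^2\,dx=\{\hat\theta_b^\circ g(X_j)\}^2\,\frac{e^{2\alpha X_j}-1}{2\alpha}\to\infty.$$

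The integrated squared error of $\hat m^\circ$ thus diverges almost surely on $\mathcal E_n$. Fatou's lemma completes the proof. □

### A.7. Proofs of the corollaries

Suppose that $m$ and a fixed function $g$ belong to $C^2$, and put $u=m-g$. Conditioning on the design and applying Lemma 1(c) gives

$$\mathrm{MISE}(\tilde m_g)=\mathrm{IV}_n+\mathrm E(\mathcal S_bu-u)(X_0)^2=\mathrm{IV}_n+\tfrac14\mu_2^2b^4\,\mathrm E\,Lu(X)^2+o(b^4).\tag{A.9}$$

Apply this with $g=0$ and with $g=\theta_0^\top\mathbf g$. Since $\mathrm E\,Lm(X)^2=\mathrm E\,Lm_0(X)^2+\theta_0^\top\Gamma\theta_0$, Corollary 1 follows from Proposition 3.

For Corollary 2, Proposition 1(ii) and (A.5) give a remainder $O(p/n)$, uniformly over the guides.

In part (i), every fixed polynomial $g$ eventually lies in the span of the guides. Polynomials are dense in $C^2([0,1]^d)$, so $\mathrm E\,Lu(X)^2$ in (A.9) can be made arbitrarily small. This proves (i).

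In part (ii), expand $g(\vartheta,x)=\sum_{l\ge0}T_l(\vartheta)g_l(x)$ in Chebyshev polynomials. A function that is holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ and semi-axis sum $\rho>1$ has Chebyshev coefficients bounded by $2M\rho^{-l}$ [17, Theorem 8.1]. So the span of the first $O(\log n)$ functions $g_l$ approximates every $g(\vartheta,\cdot)$ within $1/n$ in supremum norm. Take these functions as guides.

By (A.5), replacing $g(\vartheta,\cdot)$ by its approximation changes the root MISE by $O(1/n)$. Again by (A.5), that root MISE is bounded uniformly in $\vartheta$ and $n$. The MISE therefore changes by $O(1/n)$, which proves (ii). □
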